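# Balanced Graph Cuts below the Logarithmic Barrier - Lovász Extensions versus Convex Extensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A balanced graph cut can be approximated within $O(\log n)$ whenever its balancing function has a convex extension. We show that a polynomially better factor is possible if the Lovász extension itself is convex. For every symmetric submodular balancing function, given by an oracle, we obtain the factor $O((\log n)^{11/12})$ in polynomial time on graphs of bounded treewidth. On planar and minor-free graphs we obtain the same factor, up to $\log\log n$, in quasi-polynomial time. For general convex extensions, no method with quasi-polynomially many evaluations beats the order $\log n/\log\log n$, even on series-parallel graphs.

## 1 Introduction

Many criteria for graph-based clustering are instances of the problem
$$\min_{A\subset V,\ S(A)>0}\ \frac{\mathrm{cut}(A,\overline A)}{S(A)}, \tag{1}$$
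where $G=(V,E)$ is a weighted graph on $n$ vertices and $S$ is a symmetric balancing function. Hein and Setzer [15] found two kinds of exact continuous relaxations of (1). One uses an even, one-homogeneous convex extension of $S$ that is invariant under adding constants, and the other uses the Lovász extension. Jost, Setzer and Hein [16] introduced the RatioDCA-prox, a descent method for both. They proved that the Lovász extension dominates all these convex extensions, and observed that it gives better cuts. Their method never worsens the initial partition, but comes with no bound relative to the optimum. This leaves two questions: which guarantee can a good initialization provide, and does the structure of a Lovász extension allow more than convexity alone?

For every convex extension, Räcke's decomposition trees [19] give an $O(\log n)$-approximation, since each indicator vector is, up to a constant, a signed sum of tree cuts. Representations by trees lose a logarithm already on series-parallel graphs, see [14]. Much more is known if $S$ is the cut function of a demand graph. There the factor is $O(\sqrt{\log n})$ in general [5], $2$ for bounded treewidth [13], and $2+\varepsilon$ for planar graphs in quasi-polynomial time [8]. These results do not transfer to symmetric submodular functions, which can be a factor $\Omega(n)$ away from every graph cut function [10]. As far as we know, $O(\log n)$ is the best published bound for this class even on series-parallel graphs. It is also the bound obtained in [17] for hypergraph demands of unbounded rank.

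Our main result, proved in Section 4, is an $O((\log n)^{11/12})$-approximation for all symmetric submodular $S$, in time $n^{O(k)}$ on graphs of treewidth $k$. It extends to planar and minor-free graphs in quasi-polynomial time, with an extra factor $\log\log n$. In Section 5 we show that general convex extensions force the factor $\Omega(\log n/\log\log n)$ on the same graphs. This lower bound is an unconditional black-box variant of a construction of Al-Najjar, Ben-Ameur and Leguay [1]. Thus balancing functions with a convex Lovász extension are provably easier than those which merely have some convex extension.

The main tool is developed in Section 3. We bound $S$ from above by a function that dynamic programming can optimize. The bound is valid for all sets and is good on average under a prescribed distribution. Conditioning along a separator tree comes from [7, 13]. Passing partial solutions between subtrees is related to the recursive greedy method [6], and our use of random subsets to [11]. A level-by-level analysis would lose the depth of the tree, which is of order $\log n$. We avoid this by charging the interaction between subtrees to the amount by which independent rounding exceeds the Lovász extension. These amounts telescope.

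## 2 Lovász Extensions and Balancing Functions

The graph $G$ is connected and has positive edge weights $w$. We write $R(A)=\mathrm{cut}(A,\overline A)$, and $w(Y,Y')$ for the weight between disjoint sets. Until Section 5, $S:2^V\to\mathbb R_+$ is symmetric, submodular and not identically zero, with $S(\emptyset)=0$. Running times count evaluations of $S$ and real arithmetic operations, including exponentials and uniform random numbers.

For a set function $g$ on a ground set $U$ and $x\in[0,1]^U$, the Lovász extension is
$$g_L(x)=\int_0^1 g(\{x>\tau\})\,d\tau .$$
The first lemma is standard [4]. Its affine function is given by a subgradient at $x$.

**Lemma 1.** *Let $g$ be submodular and $x\in[0,1]^U$. There is an affine function $a$ with $a(x)=g_L(x)$ and $a(\mathbf 1_Y)\le g(Y)$ for all $Y$. Consequently $\mathbb E\,g(Y)\ge g_L(x)$ for every random set with $\mathbb E\,\mathbf 1_Y=x$.*

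We also need three elementary inequalities. The last two apply to $R$ as well.

**Lemma 2.**

*(a) Let $g$ be nonnegative and submodular on a family closed under union and intersection. If $Y$ is formed from $Y_1,\dots,Y_m$ by unions and intersections, using each once, then $g(Y)\le\sum_i g(Y_i)$.*

*(b) $S(Y\triangle Y')\le S(Y)+S(Y')$.*

*(c) If $Z\subset F$ and $W\cap F=\emptyset$, then $S(Z)\le S(W\cup Z)-S(W)+2S(F)$.*

*Proof.* Part (a) follows by induction. Submodularity for $Y$ and $\overline{Y'}$ together with symmetry gives $S(Y\setminus Y')+S(Y'\setminus Y)\le S(Y)+S(Y')$, so (a) implies (b). For (c), add the inequalities $S(Z)+S(W\cup F)\le S(F)+S(W\cup Z)$ and $S(W)\le S(W\cup F)+S(F)$. ∎

## 3 Local Majorants of Submodular Functions

### 3.1 Separator trees and local functions

Let $G$ have treewidth at most $k$. Remove at most $k+1$ vertices so that the rest splits into two nonadjacent parts of size at most $2n/3$, and recurse. This takes time $n^{O(k)}$ and ends after $L_0=O(\log n)$ levels. Put
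$$D=\max\{2,\lceil L_0^{1/12}\rceil\},\qquad H=D^8,\qquad \theta=D^{-2},\qquad \varepsilon=\frac1{4D},$$
and let $L$ be the least multiple of $H$ with $L\ge L_0$.

After padding with empty sets, the separators are the bags $X_t$ of a complete binary tree with depths $0,\dots,L$. The tree has $n^{O(1)}$ nodes, and the bags at depth $L$ are empty. The bags partition $V$, and the ends of every edge lie in bags on a common root-leaf path. We use the following notation:

- $V_t$ is the union of the bags of $t$ and its descendants, called the *block* of $t$.
- $P_t$ is the union of the bags of the strict ancestors of $t$.
- $K_i$ is the union of all bags of depth less than $i$.

The blocks of depth $i$ partition $V\setminus K_i$, and no edge joins two of them.

A function of $C\subset V$ is *local* if it has the form $\sum_t \ell_t(C\cap P_t)$. It is described by tables of total size $n^{O(k)}$. The cut function $R$ is local, while $S$ need not be. A *Gibbs distribution* has the form $\mu(C)\propto e^{u(C)}$ with $u$ local. For $A\sim\mu$ we have the Markov property:
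$$\text{given } A\cap P_t,\ \text{ the set } A\cap V_t \text{ is independent of } A\setminus V_t. \tag{2}$$
Dynamic programming computes the laws of the sets $A\cap P_t$, and samples $A$ given $A\cap P_t$, in time $n^{O(k)}$.

**Theorem 1.** *There is a number $\Gamma=O((\log n)^{11/12})$ with the following property. Given a Gibbs distribution $\mu$, one can sample in time $n^{O(k)}$ a local function $\ell$ and a list of sets $W_q$ with weights $\omega_q\ge0$ such that $\ell(C)\ge S(C)$ always holds for all $C\subset V$, and*
$$\mathbb E\,\ell(A)\le \mathbb E\sum_q\omega_qS(W_q),\qquad \mathbb E\sum_q\omega_qR(W_q)\le\Gamma\,\mathbb E\,R(A). \tag{3}$$
*Here $A\sim\mu$ is independent of $\ell$. Moreover, $|\ell|\le n^{O(1)}\max S$ and $\sum_q\omega_q\le n^{O(1)}$.*

The rest of this section proves the theorem. The sets constructed below are functions of an arbitrary $C\subset V$. In expectations they are evaluated at $C=A$.

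A set or vector depending on $C$ is *$i$-adapted* if its value at each vertex $v$ depends only on the restriction of $C$ to those bags of depth less than $i$ which lie on the path from the root to the bag of $v$. For $v$ in a block $V_t$ of depth $i$, this restriction is $C\cap P_t$. A *piece of level $i$* is an $(i+1)$-adapted set which is disjoint from $K_i$.

**Lemma 3.** *Let $W$ be a piece of level $i$, and let $t$ range over the nodes of depth $i$. Then $\sum_tS(W\cap V_t)$ is a local function which is at least $S(W)$, and $\sum_tR(W\cap V_t)=R(W)$.*

*Proof.* For $i=L$ the piece is empty. Otherwise $W\cap V_t$ depends only on $C\cap P_{t'}$, where $t'$ is a child of $t$. The remaining claims follow from subadditivity and the absence of edges between the blocks. ∎

### 3.2 Decomposition of a cut

Let $M_j$ be the inclusionwise smallest minimizer of $R$ among the sets agreeing with $C$ on $K_j$. This minimization separates over the blocks of depth $j$, so $M_j$ is $j$-adapted. We have $M_0=\emptyset$ and $M_L=C$, and $R(M_j)$ is nondecreasing in $j$.

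We divide the levels into *phases* $[j,j+H]$, where $j=0,H,\dots,L-H$. For a fixed phase put
$$c=\mathbb E\,R(A),\qquad \iota=\mathbb E\,R(M_{j+H})-\mathbb E\,R(M_j).$$
The numbers $\iota$ of all phases sum to $c$. For $j\le i\le j+H$ define
$$x^i(C)=\mathbb E\big[\mathbf 1_{M_{j+H}(A)}\ \big|\ A\cap K_i=C\cap K_i\big].$$
By (2), this vector is $i$-adapted. It equals $\mathbf 1_C$ on $K_i$, and $x^i(A)$ is a martingale in $i$.

Draw independent uniform thresholds $\rho\in[0,1)$, $\alpha\in[0,\theta)$ and $\beta\in[1-\theta,1)$, and set
$$T_i=\{x^i>\rho\},\qquad Y_i^+=\{x^i>\alpha\},\qquad Y_i^-=\{x^i>\beta\}.$$
These sets agree with $C$ on $K_i$. Also $Y_i^-\subset Y_i^+$ and $T_{j+H}=M_{j+H}$.

Each phase is divided into $H/D$ *windows* $[h,h']$ with $h'=h+D$. In a fixed window define
$$\kappa_{h-1}(W)=W,\qquad \kappa_i(W)=\kappa_{i-1}\big(Y_i^-\cup(Y_i^+\cap W)\big)\quad(h\le i\le h').$$
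In words, a vertex is decided at the first level $s\in[h,i]$ at which it lies in $Y_s^-$ or outside $Y_s^+$. It is included in the first case and excluded in the second. Undecided vertices follow $W$. Hence $\kappa_i(\emptyset)$ increases with $i$ and $\kappa_i(V)$ decreases. Both sets are $i$-adapted, and they agree on $K_i$. Put
$$Q_i=\kappa_i(T_i)\triangle T_i,\qquad Z=\kappa_{h'}(\emptyset)\setminus Y_h^-,\qquad F=Y_h^+\setminus Y_h^-,$$
so that $Z\subset F\subset V\setminus K_h$. The set $T_h\triangle T_{h'}$ is the symmetric difference of $Z$ and the sets
$$T_h\triangle Y_h^-,\qquad Q_h,\qquad Q_i\triangle Q_{i+1}\ \ (h\le i<h'),\qquad \kappa_{h'}(T_{h'})\setminus\kappa_{h'}(\emptyset). \tag{4}$$
These are pieces of levels $h$, $h$, $i$ and $h'$, respectively. Although there are more than $D$ of them, the coefficient of $c$ in their total cut is a constant.

**Lemma 4.** *The expected sum of the values of $R$ on $Z$, on $F$ and on the pieces (4) is $O(c+D^4\iota)$.*

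*Proof.* On the sets agreeing with $A$ on $K_j$, the excess $e(Y)=R(Y)-R(M_j)$ is nonnegative and submodular. Lemma 1, applied conditionally on $A\cap K_i$, gives $\mathbb E\,e(T_i)\le\iota$. By nonnegativity, restricting the threshold to an interval of length $\theta$ gives $\mathbb E\,e(Y_i^\pm)\le\iota/\theta$.

By Lemma 2(a), the sets $\kappa_i(\emptyset)$, $\kappa_i(T_i)$, $\kappa_i(T_i)\cup T_i$ and $\kappa_i(T_i)\cap T_i$ therefore have expected excess $O(D^3\iota)$. As $\mathbb E\,R(M_j)\le c$, Lemma 2(b) settles $Z$, $F$ and the first and last piece. For the other pieces it suffices to show
$$\mathbb E\,R(Q_i)=O(c/D+D^3\iota). \tag{5}$$

Let $h\le s\le i$, and abbreviate $Y=Y_s^-$ and $T=T_i$. Counting edges gives
$$R(Y\setminus T)=2w(Y\setminus T,\overline Y)+R(Y\cap T)-R(Y)\le 2w(Y\setminus T,\overline Y)+e(T).$$
Given $A\cap K_s$ and $\beta$, a vertex $v\in Y$ lies outside $T$ with probability $1-x_v^s\le\theta$. Thus
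$$\mathbb E\,R(Y\setminus T)\le2\theta\,\mathbb E\,R(Y)+\iota\le2\theta c+3\iota .$$

Now let $W=T\cup\kappa_i(T)$ and $W'=T\cup\bigcup_{s=h}^iY_s^-$, so that $T\subset W\subset W'$. We have
$$R(W\setminus T)=R(W)+R(T)-2w(T,\overline W),$$
and the same identity holds for $W'$. Since $w(T,\overline W)\ge w(T,\overline{W'})$ and $e(W')\ge0$, it follows that
$$R(\kappa_i(T)\setminus T)\le R(W'\setminus T)+e(W)\le\sum_{s=h}^iR(Y_s^-\setminus T)+e(W).$$
The right side has expectation $O(c/D+D^3\iota)$. Passing to complements, with $\overline{Y_s^+}$ in place of $Y_s^-$, gives the same bound for $T\setminus\kappa_i(T)$. This proves (5). ∎

### 3.3 A majorant inside a window

The set $Z$ is in general not a piece, because it depends on $D$ further levels of the tree. We treat it separately in each block $V_b$ of depth $h$. Suppose that we are given:

- a *background* $N_b\subset V\setminus V_b$, depending only on $C\cap P_b$;
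- for every descendant $t$ of $b$ of depth $i\in(h,h']$, a *reference set* $B_t$, depending only on $C\cap P_t$, with
$$\kappa_i(\emptyset)\cap V_t\subset B_t\subset\kappa_i(V)\cap V_t. \tag{6}$$

Both will be chosen in Section 3.4. Call a node $t$ in the subtree of $b$ *inner* if its depth $i$ lies in $[h,h')$. Let $t_1,t_2$ be its children. With $O_t=\kappa_{i+1}(\emptyset)\cap X_t$, define recursively
$$N_{t_1}=N_t\cup O_t\cup B_{t_2},\qquad N_{t_2}=N_t\cup O_t\cup B_{t_1}.$$
Then each $N_t\subset V\setminus V_t$ depends only on $C\cap P_t$. For $W_1\subset V_{t_1}$ and $W_2\subset V_{t_2}$ let
$$\varphi_t(W_1,W_2)=S(N_t\cup O_t\cup W_1\cup W_2).$$
Write $W_\nu^-=\kappa_{i+1}(\emptyset)\cap V_{t_\nu}$ and $W_\nu^+=\kappa_{i+1}(V)\cap V_{t_\nu}$ for $\nu=1,2$. The *interaction* at $t$ is
$$I_t=\varphi_t(W_1^+,W_2^-)+\varphi_t(W_1^-,W_2^+)-\varphi_t(W_1^+,W_2^+)-\varphi_t(W_1^-,W_2^-).$$
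It is nonnegative and depends only on $C\cap P_{t_1}$.

**Lemma 5.** *There is a local function $\ell_b$ such that, for all $C$,*
$$S(Z\cap V_b)\le\ell_b\le S(Z\cap V_b)+2S(F\cap V_b)+4\sum_{t\text{ inner}}I_t .$$

*Proof.* For $W_\nu^-\subset W_\nu\subset W_\nu^+$, the quantity
$$\varphi_t(W_1,W_2^-)+\varphi_t(W_1^-,W_2)-\varphi_t(W_1,W_2)-\varphi_t(W_1^-,W_2^-) \tag{7}$$
is nondecreasing in both arguments by submodularity. It therefore lies in $[0,I_t]$.

Put $Y=\kappa_{h'}(\emptyset)$ and $s_t=S(N_t\cup(Y\cap V_t))$. For an inner node let $Y_\nu=Y\cap V_{t_\nu}$. Then
$$s_t=\varphi_t(Y_1,Y_2),\qquad s_{t_1}=\varphi_t(Y_1,B_{t_2}),\qquad s_{t_2}=\varphi_t(B_{t_1},Y_2).$$
Both $Y_\nu$ and $B_{t_\nu}$ lie between $W_\nu^-$ and $W_\nu^+$. The alternating sum of the four corresponding values of (7) gives
$$|s_t-s_{t_1}-s_{t_2}+\varphi_t(B_{t_1},B_{t_2})|\le2I_t .$$
Summing over the inner nodes yields $|s_b-\hat s|\le2\sum_tI_t$, where
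$$\hat s=\sum_{t\text{ of depth }h'}s_t-\sum_{t\text{ inner}}\varphi_t(B_{t_1},B_{t_2})$$
and both sums run over the subtree of $b$. The function $\hat s$ is local, because $Y$ is $h'$-adapted. Define
$$\ell_b=\hat s+2\sum_tI_t-S(W)+2S(F\cap V_b),\qquad W=N_b\cup(Y_h^-\cap V_b).$$
Since $s_b=S(W\cup(Z\cap V_b))$, the lower bound follows from Lemma 2(c) and the upper bound from subadditivity. ∎

### 3.4 Choice of the backgrounds and the reference sets

Let $A^i$ be obtained from $x^i(A)$ by using a fresh uniform threshold from $[0,1)$ in each block of depth $i$. On $K_i$ it agrees with $A$. Number the nodes of depth $h$ as $b_1,b_2,\dots$, and let $A_{(r)}$ agree with $A^{h'}$ on the first $r$ blocks and with $A^h$ elsewhere. For $b=b_r$ and each possible value $\sigma$ of $C\cap P_b$, we draw $N_b$ from the law of $A_{(r)}\setminus V_b$ given $A\cap P_b=\sigma$.

The reference sets are conditional samples with some noise. A *random marking* $\xi$ of a collection of nodes gives each of them, independently, the mark $+$ with probability $\varepsilon$, the mark $-$ with probability $\varepsilon$, and no mark otherwise. If a node $u$ of depth $s$ is marked $+$, we replace $Y_s^-$ by $Y_s^+$ on $V_u$. If it is marked $-$, we replace $Y_s^+$ by $Y_s^-$ there. Let $\kappa_i^\xi$ be defined like $\kappa_i$ from the modified sets.

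For a node $t$ of depth in $(h,h']$ and each value $\sigma$ of $C\cap P_t$, draw $A'\sim\mu$ given $A'\cap P_t=\sigma$. Draw also a random marking $\xi$ of $t$ and its descendants down to depth $h'$. We take
$$B_t=\kappa_{h'}^\xi(\emptyset)\cap V_t,\quad\text{evaluated at }A'.$$
This satisfies (6). All draws are independent of each other, of $A$, and of $\alpha,\beta,\rho$.

The next lemma is the central estimate. Its right side telescopes over the windows of a phase.

**Lemma 6.** *Summing over all nodes $b$ of depth $h$ and their inner nodes,*
$$\mathbb E\sum_b\sum_tI_t\le48D^7\big(\mathbb E\,S(A^{h'})-\mathbb E\,S(A^h)\big).$$

*Proof.* Fix $b$, and condition on $A\cap P_b$ and $N_b$. Apply Lemma 1 to $f(W)=S(N_b\cup W)$, $W\subset V_b$, at the restriction of $x^h$ to $V_b$. Subtracting the affine function from $f$ gives a nonnegative submodular function $g$, which does not depend on $\alpha$ or $\beta$. In the first three steps all sets are intersected with $V_b$. Since $A^{h'}$ has mean $x^h$,
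$$\gamma_b:=\mathbb E\,g(A^{h'})=\mathbb E\,f(A^{h'})-\mathbb E\,f(A^h). \tag{8}$$

*Step 1: mixed threshold sets.* Fix a level $s\in[h,h']$ and a union $U$ of blocks of depth $s$. The associated *mixed set* equals $Y_s^+$ on $U$ and $Y_s^-$ elsewhere. We claim that its expected $g$-value is at most $\gamma_b/\theta^2$.

Given $A\cap K_s$, the restrictions of $A^{h'}$ to $U$ and to its complement are independent by (2), and their means are given by $x^s$. Apply Lemma 1 to each restriction in turn. This shows that thresholding $x^s$ on the two parts at independent uniform values from $[0,1)$ has expected $g$-value at most $\gamma_b$. As $g\ge0$, restricting both thresholds to intervals of length $\theta$ costs at most the factor $\theta^{-2}$.

*Step 2: a common sample.* Let $\xi$ be a new random marking of all descendants of $b$ with depth in $(h,h']$. Put $Y^\xi=\kappa_{h'}^\xi(\emptyset)$, evaluated at $A$. Fix $i\in[h,h')$ and define
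$$U^-=\kappa_i^\xi(Y_{i+1}^-),\qquad U^+=\kappa_i^\xi(Y_{i+1}^+).$$
These two sets involve only marks of depth at most $i$, and $U^-\subset Y^\xi\subset U^+$. On a block of depth $i+1$ marked $+$ or $-$, the set $Y^\xi$ agrees with $U^+$ or $U^-$, respectively.

Number the inner nodes of depth $i$. For the $r$-th one, $t$, set
$$J_r=(U^+\setminus U^-)\cap V_{t_1},\qquad J_r'=(U^+\setminus U^-)\cap V_{t_2},\qquad U_r=(Y^\xi\setminus V_t)\cup(U^-\cap V_t).$$
With the notation $g(J\mid U)=g(U\cup J)-g(U)$, let
$$I_r'=g(J_r\mid U_r)-g(J_r\mid U_r\cup J_r')\ge0 .$$

The path from $b$ to $t$ is unmarked with probability at least $1-2\varepsilon D=1/2$. Condition on this event, on $\alpha,\beta$ and on $A\cap P_{t_1}$. Consider the blocks $V_u$ of the siblings of the nodes on this path below $b$. By (2), the sets $Y^\xi\cap V_u$ are independent and have the laws of the reference sets $B_u$. On the bags of the path, $Y^\xi$ agrees with $\kappa_{h'}(\emptyset)$. Hence $Y^\xi\setminus V_t$ has the law of $N_t\cap V_b$.

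On the same event, $U^-$ and $U^+$ agree on $V_t$ with $\kappa_{i+1}(\emptyset)$ and $\kappa_{i+1}(V)$. The affine part of $g$ cancels in $I_r'$, so $I_r'$ has the conditional law of $I_t$. We conclude that
$$\mathbb E\,I_t\le2\,\mathbb E\,I_r'. \tag{9}$$

*Step 3: summation over a level.* Let $J^+$ be the union of those $J_r$ for which the first child of the $r$-th node is marked $+$. Let $J^+_{<r}$ be the same union over the indices less than $r$. Define $J^-$ and $J^-_{<r}$ in the same way. Then
$$U^-\cup J^+_{<r}\subset U_r,\qquad U_r\cup J_r'\subset U^+\setminus(J^-_{<r}\cup J_r),$$
and submodularity gives
$$I_r'\le g(J_r\mid U^-\cup J^+_{<r})+\Big[g\big(U^+\setminus(J^-_{<r}\cup J_r)\big)-g\big(U^+\setminus J^-_{<r}\big)\Big].$$

Neither term on the right depends on the mark of the $r$-th first child. The first terms, summed over the indices with mark $+$, telescope to $g(U^-\cup J^+)-g(U^-)$. The second terms, summed over the indices with mark $-$, telescope to $g(U^+\setminus J^-)-g(U^+)$. Therefore
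$$\varepsilon\,\mathbb E\sum_rI_r'\le\mathbb E\,g(U^-\cup J^+)+\mathbb E\,g(U^+\setminus J^-).$$

Each of the two sets on the right is $\kappa_i^\xi$ applied to a mixed set of level $i+1$. For fixed $\xi$ it is thus formed from at most $2D+1$ mixed sets, each used once. The marking is independent of $A,\alpha,\beta$, so Step 1 and Lemma 2(a) apply. Using (9) and summing over the $D$ levels, we obtain
$$\mathbb E\sum_{t\text{ inner}}I_t\le D\cdot\frac2\varepsilon\cdot\frac{2(2D+1)}{\theta^2}\,\gamma_b\le48D^7\gamma_b .$$

*Step 4: summation over the blocks.* By (2), (8) and the choice of the backgrounds,
$$\mathbb E\,\gamma_{b_r}=\mathbb E\,S(A_{(r)})-\mathbb E\,S(A_{(r-1)}).$$
The first of the sets $A_{(r)}$ is $A^h$ and the last is $A^{h'}$, so summing over $r$ proves the lemma. ∎

### 3.5 Proof of Theorem 1

The set $C$ is the symmetric difference of the pieces $M_j\triangle T_j$ of all phases, and of the pieces (4) and the sets $Z$ of all windows. Let $\ell$ be the sum of the majorants of Lemma 3 for all pieces and of the functions $\ell_b$ for all windows. By Lemmas 2(b) and 5, $\ell\ge S$.

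To form the list, draw $A\sim\mu$ and include:

- the intersections of every piece with the blocks of its level, with weight $1$;
- all sets $Z\cap V_b$ with weight $1$, and all sets $F\cap V_b$ with weight $2$;
- the set $M_{j+H}$ of every phase, with weight $192D^7$.

We have $A^{j+H}=M_{j+H}$ and $S\ge0$. Hence Lemma 6 bounds the expected sum of all interactions in a phase by $48D^7\,\mathbb E\,S(M_{j+H})$. Together with Lemma 5, this gives the first inequality in (3).

Next, $\mathbb E\,R(M_j\triangle T_j)\le2c$ and $\mathbb E\,R(M_{j+H})\le c$. A phase has $D^7$ windows. By Lemmas 3 and 4, it therefore contributes $O(D^7c+D^{11}\iota)$ to $\mathbb E\sum_q\omega_qR(W_q)$. There are $L/D^8$ phases, and their values $\iota$ sum to $c$. The total is
$$O\big((L/D+D^{11})\,c\big)=O\big((\log n)^{11/12}\big)\,c .$$

Finally, there are $n^{O(k)}$ pairs of a node $t$ and a value of $C\cap P_t$. For each pair, the construction needs only minimum cuts, conditional marginals, conditional samples and values of $S$. Every $\ell(C)$ is a sum of $n^{O(1)}$ values of $S$ with bounded coefficients, and the list has total weight $n^{O(1)}$. ∎

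## 4 Application to Balanced Graph Cuts

### 4.1 Graphs of bounded treewidth

We apply the multiplicative weights method [3] to the family of all subsets of $V$. The majorants of Theorem 1 serve as payoffs, which keeps all distributions of Gibbs type.

**Algorithm 1.** Search for a set with $S(W)>\eta R(W)$, with step size $\zeta$ and $m$ rounds.

1. For $r=1,\dots,m$:
   - let $\mu_r(C)\propto\exp\big(\zeta\sum_{r'<r}u_{r'}(C)\big)$;
   - sample $\ell_r$ and a list of sets from Theorem 1 for $\mu_r$;
   - put $u_r=\ell_r-\Gamma\eta R$.
2. Among the listed sets with $S>0$, if any, return one of smallest ratio $R/S$.

**Theorem 2.** *Let $G$ have treewidth at most $k$, and let $S$ be symmetric and submodular. In time $n^{O(k)}$ one can find, with probability at least $1-2^{-n}$, a set $W$ with*
$$\frac{\mathrm{cut}(W,\overline W)}{S(W)}\le O\big((\log n)^{11/12}\big)\,\min_{A:\,S(A)>0}\frac{\mathrm{cut}(A,\overline A)}{S(A)} .$$
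*The implied constant does not depend on $k$.*

*Proof.* Let $C^*$ be optimal. By trying all edges, we may assume that the heaviest edge cut by $C^*$ is known. Contract all heavier edges. This preserves $C^*$, the treewidth bound and the assumptions on $S$.

Scale so that $w(E)=1$ and $\sum_vS(\{v\})=1$. Then $R(C^*)\ge n^{-2}$ and $S\le1$. Comparison with the singletons shows that $\eta^*=S(C^*)/R(C^*)$ lies in $[1/2,n^2]$. By trying $O(\log n)$ values, we may assume $\eta^*/4<\Gamma\eta\le\eta^*/2$. In every round we then have
$$u_r(C^*)\ge S(C^*)-\Gamma\eta R(C^*)\ge S(C^*)/2\ge\delta:=\frac1{4n^2}.$$

Let $\Lambda=n^{O(1)}$, $\Lambda\ge1$, bound both $|u_r|$ and the total weight of a list. Take $\zeta=\delta/(4\Lambda^2)$ and $m=\lceil4n/(\zeta\delta)\rceil$. Applying $e^z\le1+z+z^2$, valid for $|z|\le1$, to the normalizing constants of the $\mu_r$ gives
$$\frac1m\sum_r\sum_C\mu_r(C)u_r(C)\ \ge\ \frac1m\sum_ru_r(C^*)-\frac{n\ln2}{\zeta m}-\zeta\Lambda^2\ \ge\ \frac\delta2 .$$
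On the other hand, (3) applied conditionally on the earlier rounds yields
$$\mathbb E\sum_C\mu_r(C)u_r(C)\le\mathbb E\sum_q\omega_q\big(S(W_q)-\eta R(W_q)\big)\le\Lambda p,$$
where $p$ is the probability that some set listed during the run satisfies $S(W)>\eta R(W)$. Hence $p\ge\delta/(2\Lambda)$. Such a set has ratio less than $1/\eta<4\Gamma/\eta^*$, and polynomially many independent runs give the stated probability. ∎

**Remark 1.** By [16, Theorem 3], the RatioDCA-prox started at $\mathbf 1_W$ and followed by optimal thresholding does not increase the ratio. With this initialization it inherits the guarantee of Theorem 2, and likewise that of Theorem 3 below.

### 4.2 Planar and minor-free graphs

We reduce to Theorem 2 by the exchange between distances and capacities of [19, 2]. Two known results are needed.

**(A)** *Cohen-Addad, Le, Pilipczuk and Pilipczuk [9].* Let $G$ exclude a fixed minor and have positive edge lengths whose ratios are $n^{O(1)}$. In polynomial time one can sample a graph $G'$ with edge lengths, with $V\subset V(G')$ and treewidth $(\log n)^{O(1)}$. For all pairs of vertices of $V$, we always have $\mathrm{dist}_G\le\mathrm{dist}_{G'}$, and $\mathbb E\,\mathrm{dist}_{G'}\le2\,\mathrm{dist}_G$.

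**(B)** *The $0$-extension bound of Filtser et al. [12], which uses Lee and Naor [18].* Let $G'$ have treewidth at most $k$, where $k\ge2$, lengths $d'$, capacities $w'$ and a terminal set $V$. One can efficiently sample a map $\pi:V(G')\to V$ which fixes $V$ and satisfies
$$\mathbb E\sum_{uv}w'_{uv}\,\mathrm{dist}_{G'}(\pi u,\pi v)\le O(\log k)\sum_{uv}w'_{uv}d'_{uv}.$$

**Theorem 3.** *On graphs excluding a fixed minor, problem (1) with a symmetric submodular balancing function has a randomized $O((\log n)^{11/12}\log\log n)$-approximation running in time $\exp((\log n)^{O(1)})$.*

*Proof.* Guess the largest weight $w^*$ cut by an optimal set $C^*$. Contract all heavier edges, and raise all weights below $w^*/n^2$ to this value. This decreases no remaining cut and at most doubles $R(C^*)$. Afterwards all ratios of weights are polynomially bounded.

For a probability vector $p$ on $E$, use the lengths $d_e=(p_e+1/|E|)/w_e$, for which $\sum_ew_ed_e=2$. Sample $G'$ by (A). Send $w_e$ units between the ends of each $e\in E$ along a shortest path of $G'$. Take the resulting loads as capacities $w'$, and discard the unused part of $G'$. Its cut function $R'$ satisfies
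$$R(W\cap V)\le R'(W)\quad\text{for all }W\subset V(G'), \tag{10}$$
and $\mathbb E\sum_{uv} w'_{uv}d'_{uv}\le4$.

Sample $\pi$ by (B). For every edge $uv$ of $G'$, send $w'_{uv}$ units from $\pi u$ to $\pi v$ along a shortest path of $G$. The resulting loads $y_e$ satisfy $y_e/w_e\le n^{O(1)}$ and
$$\mathbb E\sum_ep_e\frac{y_e}{w_e}\le\mathbb E\sum_ed_ey_e=O(\log\log n),\qquad R'(\pi^{-1}(C^*))\le\sum_{e\text{ cut by }C^*}y_e .$$

Repeat this construction, updating $p$ by multiplicative weights with payoffs $y_e/w_e$. After polynomially many rounds the average regret is at most $1$. Thus, for every edge $e$, the expected average of $y_e/w_e$ is $O(\log\log n)$. By Markov's inequality, with probability at least $1/2$ some round has
$$R'(\pi^{-1}(C^*))\le O(\log\log n)\,R(C^*).$$

Apply Theorem 2 to each $G'$ with the symmetric submodular function $S'(W)=S(W\cap V)$. Since $S'(\pi^{-1}(C^*))=S(C^*)$, inequality (10) shows that the best of the resulting sets $W\cap V$ has the claimed ratio. Repetition makes the failure probability exponentially small. ∎

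## 5 Lovász Extensions versus General Convex Extensions

Now let the balancing function be $A\mapsto\Phi(\mathbf 1_A)$, where $\Phi$ is convex, even, one-homogeneous and invariant under adding constants. This is the first case of the exact relaxation in [16, Theorem 1]. An algorithm knows the graph and may query the value and a subgradient of $\Phi$ at any real vector. The next theorem shows that the guarantees of Section 4 are then impossible, whatever the amount of computation between the queries. The recursive placement of the demands follows the idea of [1].

**Theorem 4.** *Fix an integer $p\ge1$. For infinitely many $n$ there is a series-parallel graph on $n$ vertices with the following property. For every randomized algorithm making at most $\exp((\ln n)^p)$ queries, there is a $\Phi$ on which it misses the optimum by a factor $\Omega_p(\log n/\log\log n)$ with probability at least $1/2$. The function $\Phi$ can be taken as the maximum of two convex Lovász extensions.*

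*Proof.* Let $m$ be large and $N=m^{p+1}$. Let $G_0$ be an edge between two terminals. The graph $G_j$ joins its two terminals by $N$ parallel branches, each consisting of two copies of $G_{j-1}$ in series. We use $G_m$ with all edge weights equal to $N^{-m}$. It has $N^m\le n\le2(2N)^m$, so $m=\Theta_p(\log n/\log\log n)$. Separating the terminals of a copy of $G_j$ costs at least $N^{j-m}$ inside that copy.

In every branch of every copy, select one of the two halves independently at random. The whole graph is *active*, and so are the selected halves in the branches of an active copy. Define
$$\Psi(f)=\sum_{j=1}^m\ \sum_{\substack{\text{active copies of }G_j\\ \text{with terminals }u,v}}N^{j-m}|f_u-f_v|,\qquad \Phi=\max\{5R_L,\Psi\},$$
where $R_L(f)=\sum_{uv\in E}w_{uv}|f_u-f_v|$. Cutting exactly the $N^m$ active edges separates the terminals of all active copies. This cut has $R=1$ and $\Psi=m$, so the optimal ratio is at most $1/m$.

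Fix a set $Y$, and a copy of $G_j$ with $j\ge1$ whose terminals it separates. In each branch, $Y$ separates the terminals of exactly one half. By Hoeffding's inequality, at least $N/4$ of these halves are unselected, except with probability $e^{-N/8}$. They then contribute at least $N^{j-m}/4$ to $R(Y)$.

The unselected halves of all active copies are edge-disjoint, and there are at most $n$ copies with $j\ge1$. Therefore $\Psi(\mathbf 1_Y)\le4R(Y)$, except with probability $ne^{-N/8}$. Applying this to the level sets of a fixed vector $f$ gives $\Psi(f)\le4R_L(f)$, except with probability $n^2e^{-N/8}$. For nonconstant $f$, the functions $\Phi$ and $5R_L$ then agree near $f$, and we let their oracles give the same answer. At constant vectors, both return the value $0$ and the subgradient $0$.

Fix the random bits of the algorithm and run it on $5R_L$. Since $(\ln n)^p=o(N)$, a union bound over its queries and its output shows the following. With probability $1-o(1)$, it makes the same run on $\Phi$ and returns a set of ratio $1/5$. This misses the optimum by a factor of at least $m/5$. Averaging over the random bits gives the required $\Phi$. ∎

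**Remark 2.** The exponent $11/12$ comes from balancing $L/D$ against $D^{11}$, and we do not claim that it is optimal. The algorithm is intended as a worst-case result and has not been tested numerically. Our proof relies on small separators, so it leaves open whether the same improvement holds on all graphs.
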